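# SHARP GLOBAL ESTIMATES OF THE PENALTY PARAMETER FOR MULTIPLIER METHODS UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Cirinà estimated the penalty parameter that makes the Hessian of an augmented Lagrangian positive definite at a solution. We prove a global, nonlinear form of that estimate, in Hilbert space and with the best constant. Suppose that on a ball of any radius, centered at a solution, the Lagrangian has curvature between $-a$ and $b$, the objective grows quadratically with constant $\mu$ on the feasible set, and the constraint violation is at least $\sigma$ times the distance to that set. Then the solution minimizes the augmented Lagrangian on the whole ball for $r\ge r^*=ab/(\mu\sigma^2)$. For linear constraints in $\mathbb R^n$ we also characterize the best penalty when the bounds are matrices. If the hypotheses hold on all of $\mathbb R^n$ and the constraint differential is locally Lipschitz and uniformly onto with constant $\sigma$, then the multiplier method with exact minimizations converges from every initial multiplier when $r^2>3r^*r+2r^*b/\sigma^2$. For linear constraints $r>3r^*$ is enough. Examples show that neither the former threshold nor the factor 3 can be lowered.

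## 1. INTRODUCTION

Let $H,H'$ be real Hilbert spaces, let $X$ be an open ball of $H$ or $H$ itself, and let $f:X\to\mathbb R$, $g:X\to H'$. With the problem

$$\text{(P)}\qquad \text{minimize } f(x),\quad x\in S=\{x\in X: g(x)=0\}$$

one associates the augmented Lagrangian

$$(1.1)\qquad L(x,y,r)=f(x)+(y,g(x))+\tfrac r2|g(x)|^2,\qquad r>0,$$

and the multiplier method of Hestenes [10] and Powell [14]:

$$(1.2)\qquad x_k \text{ minimizes } L(\cdot,y_k,r),\qquad y_{k+1}=y_k+rg(x_k).$$

Let $\bar x$ be a solution with multiplier $\bar y$. For smooth finite dimensional data put $Q=d_x^2L(\bar x,\bar y,0)$ and $G=dg(\bar x)$. If $Q$ is positive definite on the kernel $N(G)$, the lemma of Finsler [9] and Debreu [6] gives

$$(1.3)\qquad Q+rG^TG\ \text{ positive definite}$$

for large $r$. The main theorem of Cirinà [5] supplies, for $G$ of full row rank, an explicit number beyond which (1.3) holds. That paper also conjectures a uniform estimate for bounded families of matrices.

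The matrix question is now well understood. The exact threshold in (1.3) is an eigenvalue computed from a Schur complement, see [17, Chapter 2]. Anstreicher and Wright [1] treat the semidefinite case. Cimprič [4] and Ishihara, Kussaba and Borges [11] treat matrices depending on parameters.

However, (1.3) describes $L$ only in an unspecified neighbourhood of $\bar x$, and the penalty needed on $X$ may be arbitrarily larger than the matrix threshold (example 4.2). Conditions for the existence of a globally adequate penalty were given by Rockafellar [15] and, more recently, by Dolgopolik [7,8]. Local convergence of (1.2) for sufficiently large $r$ was proved by Bertsekas [2], and by Izmailov and Kurennoy [12] for data with Lipschitz derivatives. For quadratic $f$ and linear $g$, convergence is governed by twice the matrix threshold [3, Chapter 2].

Our purpose is to find the best constants for the nonlinear problem. Under the hypotheses of section 2, Taylor's formula at a feasible point readily gives the adequate penalty $\sigma^{-2}(a+\max\{a,b\}^2/\mu)$. Theorem 2.1 replaces it by $r^*=ab/(\mu\sigma^2)$, which is already needed for $2\times2$ matrices. The ratio of the two values is unbounded, and $r^*$ tends to zero as the Lagrangian approaches convexity. Theorem 2.6 gives the best penalty for linear constraints and matrix bounds. It contains Cirinà's theorem, with the exact threshold in place of his estimate.

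In section 3 we assume $dg$ uniformly onto. We obtain explicit contraction factors for (1.2), and extend the estimate to inequality constraints. Section 4 contains the examples showing sharpness. Here sharpness always refers to the worst problem satisfying the stated bounds; an individual problem may need less. In this sense, passing from quadratic to general objectives under linear constraints leaves the adequate penalty $r^*$ unchanged, but raises the multiple of $r^*$ needed for convergence from 2 to 3. We have not found these sharp nonlinear estimates in the literature.

## 2. A GLOBAL ESTIMATE OF $r^*$

Let $X$ have center $\bar x\in S$ and radius $R\in\,]0,\infty]$. After translations we may assume, throughout the paper, that $\bar x=0$ and $f(0)=0$.

For $a,b>0$ let $C(a,b)$ be the class of differentiable functions $\varphi$ on $X$ such that $\varphi(0)=0$, $\nabla\varphi(0)=0$, and the map $x\mapsto\nabla\varphi(x)-\frac{b-a}2x$ is Lipschitz with constant $\frac{a+b}2$. For $C^2$ functions the last condition means $-aI\le d^2\varphi\le bI$. Integration along a segment gives

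$$(2.1)\qquad -a|z-x|^2\le 2[\varphi(z)-\varphi(x)-(\nabla\varphi(x),z-x)]\le b|z-x|^2,\qquad x,z\in X.$$

The class increases with $b$. If $\varphi\in C(a,b)$ and $0\le k<b$, then $\varphi-\frac k2|\cdot|^2\in C(a+k,b-k)$.

**Theorem 2.1 (Global estimate)**

Let $a>0$ and $0<\mu\le b$, and suppose that

- (i) the Lagrangian $\ell=f+(\bar y,g)$ belongs to $C(a,b)$;
- (ii) $f(p)\ge\frac\mu2|p|^2$ for all $p\in S$.

For $0\le\nu<\mu$ and $\sigma>0$ put

$$(2.2)\qquad \rho(\nu)=\frac{(a+\nu)(b-\nu)}{\mu-\nu},\qquad r(\nu)=\frac{\rho(\nu)}{\sigma^2},\qquad r^*=r(0)=\frac{ab}{\mu\sigma^2}.$$

Then

$$(2.3)\qquad 2\ell(x)+\rho(\nu)\operatorname{dist}(x,S)^2\ge\nu|x|^2,\qquad\text{all }x\in X.$$

Hence, at every $x\in X$ satisfying $\sigma\operatorname{dist}(x,S)\le|g(x)|$,

$$(2.4)\qquad r\ge r(\nu)\ \Rightarrow\ L(x,\bar y,r)\ge\tfrac\nu2|x|^2.$$

For no admissible $a,b,\mu,\sigma,\nu$ can $r(\nu)$ be replaced by a smaller number.

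**Remark 2.2.** By continuity, each $r>r^*$ satisfies $r>r(\nu)$ for some $\nu>0$. The theorem requires neither second derivatives nor a rank condition, and $S$ may be disconnected.

The proof rests on two lemmas. The first combines the two-point interpolation inequalities for functions of bounded curvature, see [18,16]. We derive them again because our domain may be a ball.

**Lemma 2.3.** If $\varphi\in C(a,b)$, then for all $x\in X$

$$|\nabla\varphi(x)|^2\le2(b-a)\varphi(x)+ab|x|^2.$$

*Proof*

Put $\gamma=\nabla\varphi(x)$, $z=(bx-\gamma)/(a+b)$ and $z'=(ax+\gamma)/(a+b)$, so that $x=z+z'$ and $\gamma=bz'-az$. By the Lipschitz condition between $0$ and $x$, both $z$ and $z'$ are within $|x|/2$ of $x/2$. They therefore lie in $X$, and (2.1) yields

$$-a|z|^2\le2\varphi(z)\le2\varphi(x)-2(\gamma,z')+b|z'|^2,$$

$$b|z'|^2\ge2\varphi(z')\ge2\varphi(x)-2(\gamma,z)-a|z|^2.$$

With $c=b|z'|^2-a|z|^2$ these read

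$$c-2a(z,z')\le2\varphi(x)\le c+2b(z,z').$$

Multiply the lower bound by $b$ and the upper bound by $-a$, and add. This gives

$$2(b-a)\varphi(x)+ab|x|^2\ge(b-a)c-4ab(z,z')+ab|z+z'|^2=|bz'-az|^2.\qquad\square$$

**Lemma 2.4 (Comparison of two values)**

If $\varphi\in C(a,b)$ and $0<s<1/a$, then for all $x,p\in X$

$$(2.5)\qquad 2\varphi(x)+\frac{|x-p|^2}{s}\ \ge\ \frac{2\varphi(p)-abs\,|p|^2}{(1-as)(1+bs)}.$$

This is a lower bound for the Moreau envelope of $\varphi$. The proof is suggested by the Hamilton–Jacobi equation satisfied by that envelope, cf. [13].

*Proof*

Put $w=(p-x)/s$. For $0\le t\le s$ let

$$x_t=x+tw,\qquad m(t)=(1-at)(1+bt),\qquad \varphi_t=\varphi-\tfrac{abt}2|\cdot|^2.$$

Then $x_t\in X$, $m(t)>0$ and $\varphi_t\in C(a+abt,\,b-abt)$. The product of these two parameters is $ab\,m(t)$, and the second minus the first is $m'(t)$. So lemma 2.3 gives, for $\gamma_t=\nabla\varphi_t(x_t)$,

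$$(2.6)\qquad |\gamma_t|^2\le2m'(t)\varphi_t(x_t)+ab\,m(t)|x_t|^2.$$

Consider $\Phi(t)=2\varphi_t(x_t)/m(t)-t|w|^2$. By (2.6),

$$\Phi'(t)=\frac{2(\gamma_t,w)}m-\frac{ab\,m|x_t|^2+2m'\varphi_t(x_t)}{m^2}-|w|^2\le-\Big|w-\frac{\gamma_t}m\Big|^2\le0.$$

The inequality $\Phi(0)\ge\Phi(s)$ is (2.5). $\square$

*Proof of theorem 2.1.*

The function $\varphi=\ell-\frac\nu2|\cdot|^2$ belongs to $C(a+\nu,b-\nu)$, and $2\varphi(p)\ge(\mu-\nu)|p|^2$ for $p\in S$. Let $0<s<1/\rho(\nu)$. Since $\mu\le b$ we have $s<1/(a+\nu)$, so lemma 2.4 applies. Its right side is nonnegative for $p\in S$, because $(a+\nu)(b-\nu)s<\mu-\nu$. Thus

$$2\varphi(x)+|x-p|^2/s\ge0,\qquad x\in X,\ p\in S.$$

Letting $s\uparrow1/\rho(\nu)$ and taking the infimum over $p$ gives (2.3), and (2.4) follows. Sharpness is shown in example 4.1. $\square$

**Corollary 2.5 (Families of operators)**

Let $a>0$ and $0<\mu\le b$. Consider any family of pairs of bounded operators $(Q,G)$ such that $Q$ is symmetric, $-aI\le Q\le bI$, $(Qs,s)\ge\mu|s|^2$ on $N(G)$, and $|Gs|\ge\sigma|s|$ on $N(G)^\perp$. Then $Q+rG^*G\ge\nu I$ for every pair of the family, whenever $0\le\nu<\mu$ and $r\ge r(\nu)$.

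This is theorem 2.1 for $f(s)=\frac12(Qs,s)$, $g(s)=Gs$ and $\bar y=0$. It gives a uniform estimate under the hypotheses conjectured in [5], although its form differs from the Gershgorin sum proposed there. This quadratic case is elementary in itself. The content of theorem 2.1 is that nonlinear problems need no larger constant.

For linear constraints one can keep the directional information that scalar bounds discard. Let $X=\mathbb R^n$ and $g(x)=Gx$, with $G\ne0$ and $N(G)\neq\{0\}$. Let the columns of $Z$ be a basis of $N(G)$. Let $Q_-,Q_+,M$ be symmetric matrices such that

$$\Delta=Q_+-Q_-,\qquad\Gamma=Z^TQ_+Z-M$$

are positive definite. Call $\mathcal F$ the class of $C^1$ functions $\ell$, with $\ell(0)=0$ and $\nabla\ell(0)=0$, such that

- $2\ell(x)-(Q_-x,x)$ is convex and $2\ell(x)-(Q_+x,x)$ is concave;
- $2\ell(Z\xi)\ge(M\xi,\xi)$ for all $\xi$.

Finally put $W_\theta=(1-\theta)\Delta^{-1}+\theta Z\Gamma^{-1}Z^T$.

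**Theorem 2.6 (Matrix bounds)**

For real $r$ the following are equivalent:

- (i) $2\ell(x)+r|Gx|^2\ge0$ for all $x$ and all $\ell\in\mathcal F$;
- (ii) the same holds for all quadratic $\ell\in\mathcal F$;
- (iii) $Q_+-W_\theta^{-1}+rG^TG\ge0$ for some $\theta\in[0,1[$.

*Proof*

Clearly (i) implies (ii). Define

$$n(w)=\max\{(W_0w,w),(W_1w,w)\},$$

which is positive for $w\ne0$.

Assume (ii) and put $A=Q_++rG^TG$. If $n(w)=1$, then $ww^T\le\Delta$ and $Z^Tww^TZ\le\Gamma$. So the quadratic function with Hessian $Q_+-ww^T$ is in $\mathcal F$, and $A\ge ww^T$. There is such a $w$ in every direction, hence $A$ is positive definite and $(A^{-1}w,w)\le n(w)$ for all $w$.

Yuan's lemma [19] states that if the maximum of two real quadratic forms on $\mathbb R^n$ is everywhere nonnegative, then some convex combination of them is positive semidefinite. Applied to $W_0-A^{-1}$ and $W_1-A^{-1}$, it gives $W_\theta\ge A^{-1}$ for some $\theta\in[0,1]$. Since $W_1$ is singular, $\theta<1$. Inverting gives (iii).

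Assume (iii) and let $\ell\in\mathcal F$. The finite convex function $k(x)=\frac12(Q_+x,x)-\ell(x)$ satisfies $2k(x)\le(\Delta x,x)$ and $2k(Z\xi)\le(\Gamma\xi,\xi)$. Its convex conjugate therefore satisfies

$$2k^*(w)\ge n(w)\ge(W_\theta w,w).$$

Conjugating again gives $2k(x)\le(W_\theta^{-1}x,x)$, and (i) follows. $\square$

Thus the best penalty for the nonlinear class is found by minimizing a matrix threshold over one real parameter. To recover the setting of [5], let $Q$ be positive definite on $N(G)$ and take $Q_-=Q$, $Q_+=Q+I$, $M=Z^TQZ$. The least member of $\mathcal F$ is then $\frac12(Qx,x)$. Hence (1.3) holds precisely when $r$ exceeds the least value allowed by (iii).

## 3. UNIFORMLY REGULAR CONSTRAINTS

In this section we assume that

$$(3.1)\qquad dg\text{ is locally Lipschitz, and }\ |dg(x)^*w|\ge\sigma|w|,\quad\text{all }x\in X,\ w\in H',$$

with $\sigma>0$, and we put $\beta=b/\sigma^2$. We need a standard form of the Lyusternik–Graves theorem.

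**Lemma 3.1.** If (3.1) holds and $|x|+|w|/\sigma<R$, there is $x'\in X$ with $g(x')=g(x)+w$ and $|x'-x|\le|w|/\sigma$.

*Proof*

The vector field $dg^*(dg\,dg^*)^{-1}w$ is locally Lipschitz and has norm at most $|w|/\sigma$. Its trajectory from $x$ therefore exists in $X$ up to time 1. Along it the derivative of $g$ is $w$. $\square$

**Theorem 3.2 (Contraction factors)**

Assume (3.1) and the hypotheses of theorem 2.1. Let $r>r^*$ and $|y-\bar y|<\sigma(r+\beta)R/3$. Let $x$ minimize $L(\cdot,y,r)$ on the open ball with center $0$ and radius $R/3$, and put $y_+=y+rg(x)$. Then

$$(3.2)\qquad |y_+-\bar y|\le q(r)\,|y-\bar y|,\qquad q(r)=\frac{2r^*}{r-r^*}+\frac\beta{r+\beta}.$$

For each $\nu\in\,]0,\mu[$ with $r(\nu)<r$,

$$(3.3)\qquad \nu|x|^2\le\frac{r(\nu)+\beta}{(r-r(\nu))(r+\beta)}\,|y-\bar y|^2.$$

If moreover $X=H$ and $g$ is linear, then

$$(3.4)\qquad |y_+-\bar y|\le\max\Big\{\frac{2r^*}{r-r^*},\ \frac\beta{r+\beta}\Big\}\,|y-\bar y|.$$

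*Proof*

Write $g$ for $g(x)$, and put

$$e=y-\bar y,\qquad e_+=e+rg,\qquad \varepsilon=|e|,\qquad \rho=\rho(0)\ge a.$$

Stationarity at $x$ gives $\gamma:=\nabla\ell(x)=-dg(x)^*e_+$, so $|\gamma|\ge\sigma|e_+|$.

By lemma 3.1 there is $x^0$ with $g(x^0)=-e/(r+\beta)$ and $|x^0|\le\varepsilon/(\sigma(r+\beta))<R/3$. Comparing $x$ with $x^0$ and using $2\ell(x^0)\le b|x^0|^2$, we get

$$(3.5)\qquad 2\ell(x)+2(e,g)+r|g|^2\le-\frac{\varepsilon^2}{r+\beta}.$$

There is also $p\in S$ with $|x-p|\le\min\{|x|,|g|/\sigma\}$: take $p=0$ if $|x|\le|g|/\sigma$, and use lemma 3.1 otherwise. So (2.4) applies at $x$, and the left side of (3.5) is at least

$$\nu|x|^2+(r-r(\nu))|g|^2+2(e,g)\ge\nu|x|^2-\frac{\varepsilon^2}{r-r(\nu)}.$$

This proves (3.3).

We turn to (3.2). By (2.3), the function $F=\ell+\frac\rho2|\cdot-p|^2$ is nonnegative on $X$. Consider

$$x'=x-\frac{\nabla F(x)}{\rho+b}=\frac{bx-\gamma+\rho p}{\rho+b}.$$

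Since $|bx-\gamma|\le(a+b)|x|$, $|p|\le2|x|$ and $a\le\rho$, we have $|x'|\le3|x|<R$. From $F(x')\ge0$ and (2.1) we obtain

$$|\gamma+\rho(x-p)|^2\le2(\rho+b)F(x).$$

With $|\gamma|\ge\sigma|e_+|$ and $|x-p|\le|g|/\sigma$, this gives

$$(3.6)\qquad |e_+|\le r^*|g|+\sqrt{(r^*+\beta)(2\ell(x)+r^*|g|^2)}.$$

Put $t=(\varepsilon+|e_+|)/r$, so that $t\ge|g|$, and put $\omega=|e_+|-r^*t=(r-r^*)t-\varepsilon$. Observe that

$$2(e,g)+r|g|^2=\frac{|e_+|^2-\varepsilon^2}r=rt^2-2\varepsilon t.$$

Hence (3.5) yields

$$2\ell(x)+r^*|g|^2\le-(r-r^*)t^2+2\varepsilon t-\frac{\varepsilon^2}{r+\beta}=\frac1{r-r^*}\Big(\frac{r^*+\beta}{r+\beta}\,\varepsilon^2-\omega^2\Big).$$

If $\omega>0$, then (3.6) gives $\omega^2\le(r^*+\beta)(2\ell(x)+r^*|g|^2)$. Combining the last two inequalities,

$$\omega\le\frac{r^*+\beta}{r+\beta}\,\varepsilon,$$

and this is trivially true if $\omega\le0$. Now (3.2) follows from the identities

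$$|e_+|=\frac{r^*\varepsilon+r\omega}{r-r^*},\qquad r(r^*+\beta)=r^*(r+\beta)+\beta(r-r^*).$$

Finally let $X=H$ and $g(x)=Gx$. We may assume $\mu<b$, since $\mu$ can be decreased and the bound (3.4) is continuous in it. Write $x=p+d$ with $p\in N(G)$ and $d\perp N(G)$. Then $|d|\le|g|/\sigma$ and $(\gamma,p)=0$. Put

$$P=(e_+,g)=-(\gamma,x),\qquad E=2\ell(x)+P.$$

For real $s$, the growth hypothesis and (2.1) give

$$\mu s^2|p|^2\le2\ell(sp)\le E+P+b(s-1)^2|p|^2+b|d|^2.$$

Choose $s=b/(b-\mu)$ and multiply by $\rho-a=a(b-\mu)/\mu$. The result is

$$ab|p|^2\le(\rho-a)(E+P+b|d|^2).$$

The Lipschitz condition between $0$ and $x$, once squared, reads $|\gamma|^2\le ab|x|^2-(b-a)P$. Therefore

$$|\gamma|^2\le(\rho-a)E+(\rho-b)P+\rho b|d|^2.$$

Divide by $\sigma^2$ and put $\lambda=(\rho-a)/\sigma^2\in[0,r^*]$. Using the bounds on $|\gamma|$ and $|d|$, we find

$$(e_+-r^*g,\ e_++\beta g)\le\lambda E.$$

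On the other hand, (3.5) can be written as $E\le-(e,\,e_++\beta g)/(r+\beta)$. Hence

$$\Big(e_+-r^*g+\frac{\lambda e}{r+\beta},\ e_++\beta g\Big)\le0.$$

Substituting $g=(e_+-e)/r$, this becomes $(e_++q_1e,\ e_+-q_2e)\le0$, where

$$q_1=\frac{r^*+\lambda r/(r+\beta)}{r-r^*}\le\frac{2r^*}{r-r^*},\qquad q_2=\frac\beta{r+\beta}.$$

So $e_+$ lies in the ball having the segment $[-q_1e,q_2e]$ as a diameter. Thus $|e_+|\le\max\{q_1,q_2\}\,\varepsilon$, which proves (3.4). $\square$

**Corollary 3.3 (Global convergence)**

Assume (3.1) and the hypotheses of theorem 2.1, with $X=H=\mathbb R^n$. If

$$(3.7)\qquad r>r^{**}=\tfrac12\Big(3r^*+\sqrt{9(r^*)^2+8r^*\beta}\Big),$$

or if $g$ is linear and $r>3r^*$, then (1.2) is well defined. For every $y_0$ and every choice of minimizers, $(x_k,y_k)$ converges to $(\bar x,\bar y)$ at a geometric rate.

*Proof*

By lemma 3.1 and (2.4), $2L(x,y,r)\ge\nu|x|^2-|y-\bar y|^2/(r-r(\nu))$ for small $\nu>0$, so minimizers exist. For $r>r^*$, the condition $q(r)<1$ is equivalent to $r^2>3r^*r+2r^*\beta$, that is, to (3.7). The factor in (3.4) is less than 1 when $r>3r^*$. The conclusion follows from theorem 3.2. $\square$

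The same proof works in Hilbert space whenever the minimizers exist.

We now give a variant of theorem 2.1 for constraints $g(x)\in K$, where $K\subseteq H'$ is translated so that $g(0)=0\in K$. This includes inequality constraints. The augmented Lagrangian is

$$L_K(x,y,r)=f(x)+\inf_{k\in K}\Big[(y,g(x)-k)+\tfrac r2|g(x)-k|^2\Big].$$

**Theorem 3.4 (Set constraints)**

Let $X=H$ and $\mu>0$. Suppose that (3.1) holds, that $\ell=f+(\bar y,g)\in C(a,b)$, that $(\bar y,k)\le0$ for all $k\in K$, and that $f(p)\ge\frac\mu2|p|^2$ whenever $g(p)\in K$. If $0\le\nu<\mu$ and

$$r\ge\frac{(a+\nu)\max\{b-\nu,\ a+\mu\}}{(\mu-\nu)\sigma^2},$$

then $L_K(x,\bar y,r)\ge\frac\nu2|x|^2$ for all $x$. For $\nu=0$ the bound on $r$ is the best possible.

*Proof*

Put $a'=a+\nu$, $b'=\max\{b-\nu,a+\mu\}$ and $s=(\mu-\nu)/(a'b')$. Then $s<1/a'$, the function $\varphi=\ell-\frac\nu2|\cdot|^2$ belongs to $C(a',b')$, and

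$$m:=(1-a's)(1+b's)=1+s(b'-a-\mu)\ge1.$$

Given $x$ and $k\in K$, lemma 3.1 provides $p$ with $g(p)=k$ and $|x-p|\le|g(x)-k|/\sigma$. By lemma 2.4,

$$2\varphi(x)+r|g(x)-k|^2\ge\frac{2\ell(p)-\mu|p|^2}m\ge\frac{2(\bar y,k)}m\ge2(\bar y,k).$$

This is the required inequality. Sharpness is shown in example 4.1. $\square$

## 4. SOME EXAMPLES

We take $\sigma=1$; other values are obtained by scaling $g$.

**Example 4.1 (Sharpness of the penalty estimates)**

For $a>0$ and $0<\mu\le b$ put $\tau=b-a-\mu$ and $c=\sqrt{(a+\mu)(b-\mu)}$, so that $c^2=ab+\mu\tau$. On $\mathbb R^2$ take the objective and constraint

$$f_0(u,v)=\tfrac12(\mu u^2+2cuv+\tau v^2),\qquad g(u,v)=v.$$

The Hessian $Q$ of $f_0$ has eigenvalues $-a$ and $b$, and the hypotheses of theorem 2.1 hold with $\bar y=0$. Since

$$\det(Q-\nu I+rG^TG)=r(\mu-\nu)-(a+\nu)(b-\nu),$$

the inequality in (2.4) fails, on every ball, for $r<r(\nu)$.

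With $K=\{0\}$ this also shows that theorem 3.4 is sharp for $\nu=0$ when $b\ge a+\mu$. In the other case take

$$H=\mathbb R,\qquad g(x)=x,\qquad K=[0,1],\qquad 2f(x)=(a+\mu)x-ax^2,\qquad \bar y=-\tfrac{a+\mu}2.$$

The hypotheses hold, with $2\ell(x)=-ax^2$. The choice $k=1$ gives

$$2L_K(x,\bar y,r)\le a+\mu-ax^2+r(x-1)^2,$$

and the right side is nonnegative for all $x$ only if $r\ge a(a+\mu)/\mu$.

**Example 4.2 (Sharpness of $q(r)$ and $r^{**}$)**

Fix any $r^*>0$, $\beta>0$ and $r>r^*$. Take $b=\beta$ and $a=\mu r^*/b$, with $\mu$ so small that $\tau>0$. Then $c^2=\mu(r^*+\tau)$. On $\mathbb R^3$ let

$$f=f_0(u,v)+\tfrac b2w^2,\qquad g=(v,\ w+\delta(u)),\qquad\delta(u)=\Lambda(u^3-u).$$

The hypotheses of theorem 3.2 hold for every $\Lambda$, with $\bar y=0$ and $R=\infty$.

Let $y=(\xi,\eta)$. Minimizing $L$ in $v$ and $w$ for fixed $u$ gives the updated multiplier

$$\xi_+=\frac{\tau\xi-rcu}{r+\tau},\qquad\eta_+=\frac{b(\eta+r\delta(u))}{r+b}.$$

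Up to terms independent of $u$, what remains to be minimized is

$$(4.1)\qquad \frac{\mu(r-r^*)}{2(r+\tau)}\Big(u-\frac{\xi}{2\xi_0}\Big)^2+\frac{r+b}{2rb}\,\eta_+^2,\qquad\text{where }\ \xi_0=\frac{\mu(r-r^*)}{2c}.$$

Let $\Lambda\to\infty$ while $y$ converges to a point with $\xi>\xi_0$. There are points $u\to1$ at which $\eta_+=0$. Comparison with them shows that the minimizers of (4.1), and the corresponding values of $\eta_+$, stay bounded. So every cluster point of the minimizers lies in $\{-1,0,1\}$. The same comparison shows that it is at least as close to $\xi/(2\xi_0)>\frac12$ as 1 is. Thus the minimizers tend to 1, and comparing once more gives $\eta_+\to0$. Consequently

$$(4.2)\qquad y_+\to(-T(\xi),0),\qquad T(\xi)=\frac{rc-\tau\xi}{r+\tau},$$

uniformly on compact subsets of $\{\xi>\xi_0\}$ and over all choices of minimizer. Moreover

$$\frac{T(\xi_0)}{\xi_0}=\frac{2r^*}{r-r^*}+\frac\tau{r+\tau},$$

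which tends to $q(r)$ as $\mu\to0$. Take $\eta=0$, and let in turn $\Lambda\to\infty$, $\xi\downarrow\xi_0$ and $\mu\to0$. We conclude that *$q(r)$ is the least factor in (3.2) that depends only on $r$, $r^*$ and $\beta$.*

Suppose now $r^*<r<r^{**}$, and choose $\mu$ so that $T(\xi_0)>\xi_0$. The affine map $T$ has slope in $]-1,0[$, so it has a fixed point $\xi_1>\xi_0$. Let $D\subset\{\xi>\xi_0\}$ be a closed square centered at $(\xi_1,0)$, with sides parallel to the axes. By (4.2), for large $\Lambda$ the update maps $D$ into $-D$. Since $f$ is even and $g$ is odd, it also maps $-D$ into $D$. So (1.2) fails to converge for every $y_0\in D$, and *the threshold (3.7) cannot be lowered.*

The same problem separates the local and global estimates. For any fixed $r>0$, elimination of $v$ and $w$ shows that (1.3) holds as soon as

$$\mu-\frac{c^2}{r+\tau}+\frac{br\Lambda^2}{r+b}>0,$$

hence for large $\Lambda$. Yet for every $\Lambda$

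$$\min_v L((1,v,0),0,r)=\frac{\mu(r-r^*)}{2(r+\tau)},$$

which is negative whenever $r<r^*$.

**Example 4.3 (The factor 3)**

Fix $\kappa\in\,]1,3[$. Let $P(u)=(u^2+2u)/(2\kappa)-\eta$, where $\eta>0$ is so small that $P(1)>\frac12$. The set $J=\{u:P(u)\ge u^2/2\}$ is a compact interval in $]0,\infty[$ containing 1. The function

$$V(u)=P(u)-\tfrac12u^2+(u-1)^2$$

is positive on $J$. Choose a smooth $\chi\ge0$, equal to 1 on $J$, with compact support in $\{u>0:V(u)>0\}$. Put

$$\psi(u)=\tfrac12u^2+(\chi V)(|u|).$$

Then $\psi$ is smooth and even, $\psi(0)=0$, $\psi(u)\ge u^2/2$, and $C=\sup|\psi''|$ is finite. Also $\psi-P$ equals $(u-1)^2$ on $J$ and is positive elsewhere, so its only minimizer is $u=1$.

For small $\varepsilon>0$ take

$$f(u,v)=\varepsilon\psi(u)+uv,\qquad g(u,v)=v,\qquad r=\kappa/\varepsilon.$$

The hypotheses of theorem 3.2 hold with $\bar y=0$, $a=b=1+C\varepsilon$ and $\mu=\varepsilon$. Hence $r/r^*\to\kappa$ as $\varepsilon\to0$.

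For $y=1$, minimization in $v$ gives $y_+=-u$ and leaves $\varepsilon(\psi(u)-P(u))$ plus a constant. Thus $y_+=-1$, and by symmetry the method started at $y_0=1$ produces $y_k=(-1)^k$. Since $\kappa$ may be arbitrarily close to 3, *the factor 3 in corollary 3.3 cannot be replaced by a smaller absolute constant*, even with two variables and one linear constraint.
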